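# Index-Enabled Random Access on Conflict Graphs: Asymptotically Optimal Age of Information When the Access Time Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study status update on a conflict graph with Bernoulli arrivals, one-packet buffers and reliable links. Sun et al. left open how to design random access that minimizes the Age of Information (AoI) in such networks. We give a protocol that admits packets by their Whittle's index and resolves contention by Glauber dynamics. It assumes ideal carrier sensing, negligible contention time, a shared random seed, and parameters computed offline. On every conflict graph, its AoI exceeds the centralized optimum by at most $O(\epsilon X)+C(\epsilon)K_\epsilon$. Here $X$ is the AoI scale of the network, and $K_\epsilon\le X/\epsilon$ is an access time defined by the hard-core model. The gap is $o(X)$ in multi-cell networks of any topology as the smallest cell grows, and under primary interference as $X\to\infty$. For planar disk graphs, the bound holds with a constant in place of $K_\epsilon$ for most interference radii, and the contention length is independent of the network size. With bounded spatial reuse, comparable weights and arrival rates of order $1/N$, the protocol asymptotically attains Whittle's lower bound exactly when some centralized policy does.

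## I. Introduction

When many terminals report their status over a shared medium, collecting their states for a scheduler can cost more than the reports themselves. Sun, Jiang, Krishnamachari, Zhou and Niu [1] addressed this for a single collision domain. They derived the Whittle's index for Bernoulli arrivals and used it in Index-Prioritized Random Access (IPRA), where only terminals whose index exceeds a threshold contend. Their simulations put IPRA close to the centralized optimum when packets are long.

They ended with a question about general networks. There, carrier-sense multiple access (CSMA) based on Glauber dynamics is throughput-optimal [2]–[4], but the argument gives no guarantee on AoI.

The obstacle is the following. In a massive network, each terminal should transmit rarely, and soon after a fresh packet arrives. Only a sparse random set of terminals wants the channel at any time. Throughput optimality says that *average* rates can be packed into independent sets. It does not say that the few terminals now waiting can be packed equally well, especially after some of them have been served.

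We overcome this obstacle under the idealizations stated in the abstract. The results answer three questions.

1) *How small can the AoI be?* Every policy has AoI at least $W$, the value of Whittle's relaxation over the capacity region (Theorem 1).

2) *Can random access reach this value?* On every conflict graph, our protocol has AoI at most $W+O(\epsilon X)+C(\epsilon)K_\epsilon$ (Theorem 2). The constants do not depend on the graph, the load or the number of terminals. The main tool is Lemma 1. It shows that random service along independent sets nearly preserves the feasibility of the remaining demand, and it needs no decay of correlations.

3) *In which networks is the gap negligible?* It is $o(X)$ for multi-cell networks with growing cells and, as $X\to\infty$, for primary interference (Corollary 1). Disk graphs are covered for most radii (Theorem 3). For bounded spatial reuse in the joint-asymptotic regime of [1], Theorem 4 gives a necessary and sufficient condition for attaining $W$.

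Section II describes the model. Section III presents the bound and the protocol, and Section IV treats particular networks. Section V concludes. Proofs are in the appendices.

### A. Related Work

Most guarantees for age-based random access concern one collision domain. IPRA first appeared in [5]. Chen et al. [6] proposed thinning arrivals by their age gain, and proved asymptotic optimality for symmetric networks with rare arrivals, or with frequent arrivals and CSMA. Our admission step uses their thinning idea. Idealized Fresh-CSMA [7] is within a factor of two of optimal, and [8] approximates the AoI of age-threshold CSMA. Asymptotic optimality of the centralized index policy, for $M$ channels shared by $N$ users, is studied in [9], [10].

Under general interference, the guarantees we know are constant factors. Talak et al. [11] showed that a stationary randomized schedule is within a factor of two when packets are generated at will. Networks with several access points are studied in [12]. We know of no earlier asymptotic optimality result for random access with stochastic arrivals on general conflict graphs.

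We borrow several techniques. Weights that grow with a deficit come from [2]–[4], [13]. Covering a set by many small random steps is the nibble method [14]. Kahn [15] ran it with hard-core distributions on matchings, relying on their approximate independence [16]. Lemma 1 replaces that independence by a convexity property that holds on every graph. The bound on contention length combines the geometric partitioning of [17] with local stationarity of Glauber dynamics [18].

**Table I. Key notations**

| Symbol | Meaning |
|---|---|
| $\lambda_n,\ \omega_n$ | Arrival rate and weight of terminal $n$ |
| $\Lambda(G)$ | Capacity region |
| $X,\ K_\epsilon$ | AoI scale and access time |
| $\Delta^*,\ W$ | Optimal AoI and Whittle's bound |
| $x_n,\ r_n$ | Admission threshold and admission rate |
| $T,\ w_n,\ Q_n$ | Frame length, residual and lag |

## II. System Model and Problem Formulation

### A. Status Update Process

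The terminals $1,\dots,N$ are the vertices of a conflict graph $G$. Time is slotted. A transmission succeeds if and only if no neighbor transmits in that slot.

Arrivals and buffers are as in [1]. At the end of each slot, terminal $n$ receives a packet with probability $\lambda_n\in(0,1]$, independently, and keeps only its newest packet. Its state is $(a,d)$. Here $a\ge1$ is the age of that packet, and $d\ge0$ is the AoI reduction from delivering it. The AoI $h_n(t)$ equals $a$ if the packet is delivered in slot $t$, and $a+d$ otherwise. For weights $\omega_n\in(0,1]$, the objective is

$$\Delta=\limsup_{\tau\to\infty}\frac1{\tau N}\sum_{t=1}^{\tau}\sum_{n=1}^N\omega_n\,\mathbb E\,h_n(t).$$

Let $\Delta^*$ be its infimum over causal centralized policies that see all states.

The capacity region $\Lambda(G)$ is the convex hull of the indicator vectors of independent sets. It is closed under decreasing coordinates within the nonnegative orthant. The fractional chromatic number $\chi_f(G)$ is the least $t$ with $t^{-1}\mathbf 1\in\Lambda(G)$. The *AoI scale* is

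$$X=\max\{\chi_f(G),\ \max_n 1/\lambda_n\}.$$

For a single collision domain, $\chi_f(G)=N$. We write $|y|$ for the $\ell_1$ norm and $y\circ y'$ for the coordinatewise product.

### B. Contention and Access Time

The *hard-core law* with fugacities $z\in\mathbb R_+^N$ gives an independent set $I$ the probability $\prod_{n\in I}z_n/Z(z)$, where $Z(z)$ is the normalizing sum. Let $p(z)$ be its vector of marginals.

It is the stationary law of *Glauber dynamics*, in which each contender has a rate-one Poisson clock. At a tick, a terminal with no signalling neighbor signals with probability $z_n/(1+z_n)$. Otherwise it is silent. As in the long-packet regime of [1], contention takes no part of a data slot. Theorem 3 bounds its length in ticks.

**Definition 1.** A rate vector $r$ is *$K$-accessible* if $r=\sum_i\alpha_i\,p(z^i)$ for a finite probability vector $\alpha$ and fugacities with $z^i_n\le Kr_n$ for all $i,n$. The *access time* $K_\epsilon(G)$ is the infimum of those $K$ for which every $r\in(1-\epsilon)\Lambda(G)$ is $K$-accessible.

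For a single fugacity vector, $r_n/z_n$ is the probability that $n$ and its neighbors are all silent. Thus $K$ bounds the mean number of independent draws between transmission opportunities. It is a static quantity and involves no mixing time.

## III. Whittle's Bound and Index-Enabled Random Access

### A. Whittle's Bound

By [1], a fresh packet with age reduction $x$ has index $\omega m_x$, where $m_x=x^2/2+(1/\lambda-1/2)x$. An index threshold therefore admits a packet when at least $x$ slots have passed since the last admitted arrival. Admissions then form a renewal process of rate $r=1/(x-1+1/\lambda)$. If admitted packets are delivered at once, the mean AoI is

$$\phi(r)=\frac1{2r}+\frac{(1-\lambda)r}{2\lambda^2}+\frac12 .$$

On $(0,\lambda]$, the function $\phi$ is convex and decreasing, and $1/(2r)\le\phi(r)\le1/r$. Its derivative with respect to $1/r$ lies in $[0,1/2]$. Define

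$$F(r)=\frac1N\sum_n\omega_n\phi_n(r_n),\qquad W=\min\{F(r):r\in\Lambda(G),\ 0<r\le\lambda\}.$$

**Theorem 1.** *We have $\Delta^*\ge W$. More precisely, fix a policy with finite $\Delta$, and horizons along which the following averages converge. Let $\bar h_n$ be the mean AoI of terminal $n$, let $r_n$ be its delivery rate, and let $r_n^{>\ell}$ be its rate of deliveries with $a>\ell$. For every integer $\ell\ge1$,*

$$\bar h_n\ge\phi_n(r_n)+\ell^2\big(r_n^{>\ell}-2\ell\lambda_n^2\big)^+. \tag{1}$$

*Proof.* See Appendix A. The bound without the last term also follows from the decoupled problem solved in [1]. ∎

**Remark 1.** Taking $r=X^{-1}\mathbf 1$ shows $W\le X$. Also, $W\ge\min_n\omega_n\cdot\max\{1/\max_n\lambda_n,\ N/(2D)\}$, where $D$ is the independence number of $G$. Suppose the weights are bounded below, and either $\max_n\lambda_n=O(1/X)$ or $D=O(N/X)$. Then a gap of $o(X)$ means that the ratio to $\Delta^*$ tends to one.

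### B. The Protocol

Fix $\epsilon$ with $1/\epsilon$ an integer at least $4$. Slots are grouped into frames of length $T$, a multiple of $1/\epsilon$. Put

$$\delta=\epsilon^6,\qquad R=\delta^{-2},\qquad T'=(1-\epsilon)T,\qquad \eta=2T/\delta^2 .$$

> **Algorithm 1: IPRA on a conflict graph**
>
> **Admission.** Terminal $n$ admits packets with threshold $x_n\ge T$, starting its renewal process in steady state. It becomes *pending* at the start of the frame following an admission, with *residual* $w_n=1$.
>
> **First $T'$ slots of a frame.** For rounds $j=0,\dots,(1-\delta)RT'-1$, while these slots last:
>
> 1. Each pending terminal computes its *lag* $Q_n=(w_n-1+j/(RT'))^+$.
> 2. Pending terminals with $Q_n>0$ run Glauber dynamics with fugacities $e^{\eta Q_n}$. They start from silence and stop at a common time, uniform on $[0,L]$. Those signalling at the end are the winners $I_j$. Each winner multiplies $w_n$ by $1-1/R$.
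> 3. A common coin makes the round *live* with probability $1/R$. In a live round, the winners send their newest packets in the next slot and cease to be pending. Otherwise the round is a rehearsal and uses no slot.
>
> Terminals still pending afterwards *miss* the frame and cease to be pending.
>
> **Last $\epsilon T$ slots.** Terminals use a memoryless background scheme, in which each delivers its newest packet with probability at least $1/(20X)$ per slot.

Glauber dynamics with fixed fugacities can supply the background scheme, because $(2X)^{-1}\mathbf 1$ is interior to $\Lambda(G)$ and hence is a hard-core marginal vector [2]. During operation, terminals exchange no messages and use no knowledge of the graph.

Let $S$ be the set pending at the start of a frame. Put $Q_n=0$ for terminals that are not pending, and $Q(I)=\sum_{n\in I}Q_n$. We choose $L$ so that in every round

$$\mathbb E\Big[\max_{I\text{ independent}}Q(I)-Q(I_j)\Big]\le\delta^2\,\mathbb E|S|/T. \tag{2}$$

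Such an $L$ exists. The hard-core law maximizes entropy plus $\eta\,\mathbb EQ(I)$, so in equilibrium the loss is at most $|S|(\log2)/\eta$.

The thresholds are obtained from a minimizer $r^\circ$ of $F$. Put $s_n=(1-\epsilon)r_n^\circ+\epsilon/X$. Let $x_n$ be the least integer $x_n\ge T$ such that

$$\frac1{r_n}:=x_n-1+\frac1{\lambda_n}\ \ge\ \max\Big\{\epsilon X,\ \frac1{(1-\epsilon)^2s_n}\Big\}. \tag{3}$$

### C. Performance on Every Conflict Graph

**Theorem 2.** *There are an absolute constant $c$ and a function $C(\epsilon)=\exp(O(\epsilon^{-18}))$ with the following property. For every conflict graph, all arrival rates and all weights in $(0,1]$, Algorithm 1 with (2), (3) and a suitable $T$ satisfies*

$$W\le\Delta^*\le\Delta\le W+c\,\epsilon X+C(\epsilon)K_\epsilon(G).$$

*Proof.* See Appendix C. ∎

The proof rests on the next lemma. For a demand vector $y\ge0$, define the *shortfall*

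$$\operatorname{sf}(y)=\min\{|y-p|:p\in\Lambda(G),\ p\le y\}.$$

**Lemma 1.** *Let $r$ be $K$-accessible, let $\beta>0$, and let $\theta\ge1$. Let $M(0)=\mathbf 1,M(1),\dots,M(k)$ be a martingale in $\mathbb R_+^N$. Assume that:*

1. *each increment is supported on an independent set that is known before the step;*
2. *$e^\beta Kr_nM_n(t)\le1/2$ for all $n$ and $t$;*
3. *$M(k)\le\theta Y$, where $Y$ has independent nonnegative coordinates of mean one.*

*Then*

$$\mathbb E\operatorname{sf}\big(r\circ M(k)\big)\le\frac{1/2+\log\theta}{\beta}\,|r|.$$

*Proof.* See Appendix B. ∎

**Remark 2.** The independent sets in Lemma 1 may be chosen adversarially, and the coordinates of an increment may be fully correlated. The rehearsals in Algorithm 1 create this structure. The contention outcome determines *which* terminals might leave, and a coin tossed afterwards determines *whether* they do.

## IV. Networks in Which Whittle's Bound Is Attained

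### A. Multi-Cell Networks and Primary Interference

In a *multi-cell network*, the terminals are partitioned into cells. Two terminals conflict if they share a cell or if their cells are adjacent in a cell graph $\Gamma$. Under *primary interference*, the terminals are the edges of a multigraph and conflict when they share an endpoint.

**Corollary 1.** *(i) In a multi-cell network with at least $k$ terminals per cell, $K_\epsilon\le\chi_f(\Gamma)/\epsilon\le X/(\epsilon k)$. (ii) Under primary interference, $K_\epsilon$ is bounded by a function of $\epsilon$ alone.*

*Hence Algorithm 1 achieves $\Delta=\Delta^*+o(X)=W+o(X)$, as $k\to\infty$ in case (i) and as $X\to\infty$ in case (ii). Both limits are uniform over topologies, arrival rates and weights.*

*Proof.* (i) Let $r=(1-\epsilon)\tilde r$ with $\tilde r\in\Lambda(G)$. Switch on a random set of nonadjacent cells as follows. With probability $1-\epsilon$, use the cells occupied by a random independent set with marginals $\tilde r$. Otherwise use an optimal fractional coloring of $\Gamma$.

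Cell $b$ is then on with probability $\pi_b=r(b)+\epsilon/\chi_f(\Gamma)$, where $r(b)=\sum_{n\in b}r_n$. Give terminal $n\in b$ the fugacity $r_n\chi_f(\Gamma)/\epsilon$ when $b$ is on, and zero otherwise. Its marginal given that $b$ is on is $r_n/\pi_b$. So $r$ is $\chi_f(\Gamma)/\epsilon$-accessible. Finally, $\chi_f(G)\ge k\chi_f(\Gamma)$.

(ii) We use a theorem of Kahn and Kayll [16]. For each $\epsilon$ there is a constant $A$ such that, in any multigraph, every vector $r$ in $(1-\epsilon)$ times the matching polytope is the marginal vector of a hard-core law on matchings with $z_n\le Ar_n$.

The limits follow from Theorem 2 by letting $\epsilon\to0$ slowly. ∎

Taking single terminals as cells shows that $K_\epsilon\le X/\epsilon$ on every graph. Theorem 2 gives a gap of $o(X)$ as soon as this general bound improves to $o(X)$ for each fixed $\epsilon$.

### B. Disk Graphs and the Length of Contention

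Place the terminals anywhere in the plane. Let $G_\rho$ join those at distance at most $\rho$.

**Theorem 3.** *There are an absolute constant $c'$ and constants $C'(\epsilon)$, $L(\epsilon)$ with the following property. For every placement, all arrival rates and all weights in $(0,1]$, and for all $\rho\in[1,2]$ outside a set of measure $\epsilon$, Algorithm 1 on $G_\rho$ can be tuned so that*

$$\Delta\le W+c'\epsilon X+C'(\epsilon).$$

*It uses $L=L(\epsilon)$ and slotted ALOHA as the background scheme. Contention therefore takes at most $RL(\epsilon)$ ticks per slot on average, whatever the density and the area of the network.*

*Proof.* See Appendix D. ∎

### C. An Exact Condition for Bounded Spatial Reuse

Some condition on the graph is needed to attain $W$. We can identify it in the joint-asymptotic regime of [1] when only boundedly many terminals can transmit at once.

**Theorem 4.** *Fix $D$. Consider networks with $N\to\infty$, independence number at most $D$, $\omega_n\ge1/D$ and $1/D\le N\lambda_n\le D$. The following are equivalent.*

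*(a) $\Delta^*=W+o(N)$.*

*(b) There are random independent sets $I$ whose marginals satisfy $0<r\le\lambda$ and $F(r)=W+o(N)$, and for which $\max_{n\ne m}\Pr\{n,m\in I\}=o(1/N)$.*

*(c) Algorithm 1 with suitable parameters achieves $\Delta=W+o(N)$.*

*Proof.* See Appendix E. ∎

**Remark 3.** Let $G$ be the complete graph minus a perfect matching, with $\lambda_n=2/N$ and $\omega_n=1$. Then $W=X=N/2$. The pair condition in (b) forces $|r|\le1+o(1)$, and convexity gives $F(r)\ge(5/8-o(1))N$. So no centralized policy attains $W$, and the term in $K_\epsilon$ cannot be dropped from Theorem 2.

## V. Concluding Remarks

Index thresholds and Glauber dynamics together attain the centralized optimal AoI, up to $o(X)$, whenever the access time is $o(X)$. This answers the question of [1] for the networks of Section IV, under ideal sensing and negligible contention time.

The results have limits. The constants in our proofs are far too large for practical design, and the thresholds are computed offline. Outside Theorem 3, we give no bound on $L$, which may be exponential in the network size. We also make no optimality claim for networks, such as that of Remark 3, in which $W$ is unattainable. There the optimal policy must coordinate particular terminals, and finding it remains open.

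## Appendix A: Proof of Theorem 1

Drop the terminal index and fix an integer $x\ge1$. Define $\psi$ by $\psi(1)=0$ and $\psi(h+1)-\psi(h)=1/\lambda+(x-h)^+$. Then $\psi(x+1)=m_x$, and

$$h-(x+1/\lambda)+\psi(h+1)-\psi(h)=(h-x)^+ .$$

Sum this identity along $h(1),\dots,h(\tau)$ and take expectations. The increments of $\psi$ telescope, apart from a drop $\psi(a+d)-\psi(a)$ at each delivery. The boundary term is $o(\tau)$, because a finite mean AoI implies $\mathbb Eh(\tau)=O(\sqrt\tau)$. A packet arriving at the end of slot $t$ has $d=h(t)$. Hence, in expectation and up to $o(\tau)$,

$$\sum_th(t)+m_x\#\{\text{deliveries}\}-\tau\Big(x+\frac1\lambda\Big)=\sum_{\text{arrivals}}\frac{(d-x)^+}{\lambda}-\sum_{\text{deliveries}}\big[\psi(a+d)-\psi(a)-m_x\big].$$

From the increments of $\psi$,

$$\psi(a+d)-\psi(a)-m_x\le\frac{(d-x)^+}\lambda-\sum_{j=1}^{a-1}\min\{d,(x-j)^+\}.$$

The first term on the right cancels the arrival term of each delivered packet.

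The overwritten packets remain. A packet left undelivered in a slot is overwritten with probability $\lambda$. Their expected contribution is therefore $(d-x)^+$ for each slot that any packet spends undelivered.

All remaining terms are nonnegative, and a packet delivered at age $a$ accounts for

$$\sum_{j=1}^{a-1}\big[(d-x)^++\min\{d,(x-j)^+\}\big]\ge\sum_{j=1}^{a-1}(d-j)^+ .$$

This is at least $\ell^2$ if $a>\ell$ and $d\ge2\ell$. A packet with $d<2\ell$ follows another arrival within $2\ell$ slots, so such packets have rate at most $2\ell\lambda^2$. Thus

$$\bar h\ge x+1/\lambda-m_xr+\ell^2(r^{>\ell}-2\ell\lambda^2)^+ .$$

Direct substitution shows that the line $x+1/\lambda-m_xr$ meets $\phi$ at $r=1/(x-1+1/\lambda)$ and at $r=1/(x+1/\lambda)$. By convexity it lies above $\phi$ between these points. These intervals cover $(0,\lambda]$, and $r=0$ is excluded by letting $x\to\infty$. This proves (1). The delivery rates lie in $\Lambda(G)$ and are at most $\lambda$, so $\Delta^*\ge W$. ∎

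## Appendix B: Proof of Lemma 1

Let $(\alpha_i,z^i)$ be as in Definition 1, with all $\alpha_i>0$. Write $H$ for entropy. For $M\in\mathbb R_+^N$, define

$$\Psi(M)=\max\sum_i\alpha_i\Big[H(\mu^i)+\sum_np^i_n\big(\beta+\log(z^i_nM_n)\big)\Big].$$

The maximum is over laws $\mu^i$ on independent sets, with marginals $p^i$, such that $\sum_i\alpha_ip^i\le r\circ M$. We require $p^i_n=0$ when $z^i_nM_n=0$.

We use the Gibbs variational principle: $H(\mu)+\sum_np_n\log z_n\le\log Z(z)$, with equality exactly for the hard-core law. It gives

$$\Psi(\mathbf 1)\ge\sum_i\alpha_i\log Z(z^i)+\beta|r|. \tag{4}$$

**The maximizer.** The program is concave. The empty set satisfies strictly every constraint with $r_nM_n>0$, so Lagrange multipliers $\gamma_n\ge0$ exist. By the variational principle, each optimal $\mu^i$ is hard-core with fugacities

$$f^i_n=z^i_nM_ne^{\beta-\gamma_n}\le e^\beta Kr_nM_n .$$

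**One step.** Condition on the past. Let the step replace $M_n$ by $M_n'=\xi_nM_n$ for $n$ in an independent set $J$, where $\mathbb E\xi_n=1$. Coordinates equal to zero stay zero.

Draw a configuration from $\mu^i$ and condition on its part outside $J$. Since $J$ is independent, this part determines which $n\in J$ have no occupied neighbor. Call these terminals free. The free terminals are occupied independently, with probabilities $\sigma^i_n=f^i_n/(1+f^i_n)$. If $u^i_n$ is the probability that $n$ is free, then $p^i_n=u^i_n\sigma^i_n$.

Build a new law by keeping the part outside $J$ and occupying each free $n\in J$ independently with probability $\xi_n\sigma^i_n$. This probability is at most $e^\beta Kr_nM'_n\le1/2$. The marginals on $J$ are multiplied by exactly $\xi_n$, and the others are unchanged. So the new laws are feasible for $M'$.

By the chain rule for entropy, the objective for index $i$ is a part independent of $\xi$ plus

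$$\sum_{n\in J}u^i_n\Big[\xi_n\sigma^i_n\Big(\beta+\log\frac{z^i_nM_n}{\sigma^i_n}\Big)+g(\xi_n\sigma^i_n)\Big],\qquad g(t)=-(1-t)\log(1-t).$$

The two terms in $\xi_n\log\xi_n$ have cancelled, and the first remaining term is linear in $\xi_n$. Since $g''\ge-2$ on $[0,1/2]$, we have $\mathbb Eg(\xi_n\sigma)\ge g(\sigma)-\sigma^2\operatorname{Var}\xi_n$. Moreover,

$$\sum_i\alpha_iu^i_n(\sigma^i_n)^2\le r_nM_n\cdot e^\beta Kr_nM_n .$$

Therefore

$$\mathbb E\Psi(M')\ge\Psi(M)-e^\beta K\sum_nr_n^2\operatorname{Var}M_n' .$$

The conditional variances add up over the steps. Using assumption 2,

$$\mathbb E\Psi(M(k))\ge\Psi(\mathbf 1)-e^\beta K\sum_nr_n^2\,\mathbb EM_n(k)^2\ge\Psi(\mathbf 1)-|r|/2. \tag{5}$$

**An upper bound.** Let $y=r\circ M(k)$. Any feasible family has total marginal mass at most $|y|-\operatorname{sf}(y)$. Assumption 3 and the variational principle give

$$\Psi(M(k))\le\sum_i\alpha_i\log Z(z^i\circ Y)+(\beta+\log\theta)\big(|y|-\operatorname{sf}(y)\big).$$

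The function $Z$ is multilinear and $Y$ has independent coordinates. By Jensen's inequality, $\mathbb E\log Z(z^i\circ Y)\le\log Z(z^i)$. Combining this with (4), (5) and $\mathbb E|y|=|r|$ yields

$$(\beta+\log\theta)\big(|r|-\mathbb E\operatorname{sf}(y)\big)\ge(\beta-1/2)|r| .$$

The lemma follows. ∎

## Appendix C: Proof of Theorem 2

**The martingale.** Consider one frame, and for now ignore the limit of $T'$ live rounds. Since $x_n\ge T$, a terminal admits at most one packet per frame. The events $\{n\in S\}$ are therefore independent, with probabilities $r_nT$.

Put $r^*=r/(1-\epsilon)$, so that $\mathbb E|S|=T'|r^*|$. By (3), $r^*\le(1-\epsilon)s\in(1-\epsilon)\Lambda(G)$.

Let $A_n$ indicate that $n$ is pending, and set $w_n=1$ outside $S$. Define

$$M_n=\frac{A_n}{r_nTw_n},\qquad y_n=r^*_nM_n=\frac{A_n}{T'w_n}.$$

Start from $M=\mathbf 1$ and reveal the events $\{n\in S\}$ one at a time. This leads to $Y_n=\mathbf 1\{n\in S\}/(r_nT)$. In each round, reveal $I_j$ first and the coin second. For $n\in I_j$, the value $M_n$ becomes zero with probability $1/R$, and is otherwise divided by $1-1/R$. So $M$ is a martingale satisfying assumption 1 of Lemma 1.

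A terminal contends only while $w_n>\delta$, so $w_n\ge\delta/2$ throughout. Hence $M\le(2/\delta)Y$ during the rounds, and $r^*_nM_n\le2/(\delta T')$ at every step.

The next proposition is also used for Theorems 3 and 4. In it, $X$ may be replaced by any larger number.

**Proposition 1.** *Let $r^\circ\in\Lambda(G)$ with $0<r^\circ\le\lambda$, and choose the thresholds by (3). Suppose that $T'\ge\delta^{-3}$, that (2) holds, and that in every round*

$$\mathbb E\operatorname{sf}(y)\le\delta^2|r^*|. \tag{6}$$

*Then $\Delta\le(1-\epsilon)^{-3}F(r^\circ)+O(\epsilon X+T)$, with an absolute constant.*

*Proof.* **Step 1: few terminals miss a frame.** Let $V=\sum_n(A_n/w_n)Q_n^2$, which is zero at the start. In one round, the lag of a terminal that stays pending becomes at most

$$\Big|Q_n+\frac1{RT'}-\mathbf 1\{n\in I_j\}\frac{w_n}R\Big| .$$

Averaging over the coin preserves $A_n/w_n$. The expected increase of $V$, given $I_j$ and the past, is therefore at most

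$$\frac2R\Big[\sum_ny_nQ_n-Q(I_j)\Big]+\frac1{(RT')^2}\sum_n\frac{A_n}{w_n}+\frac1{R^2}\sum_{n\in I_j}w_n. \tag{7}$$

Since $0\le Q_n\le1$, we have $\max_IQ(I)\ge\sum_ny_nQ_n-\operatorname{sf}(y)$. By (2) and (6), the bracket has mean at most $2\delta^2\mathbb E|S|/T'$.

Now sum (7) over the at most $RT'$ rounds.

- The first term totals at most $4\delta^2\mathbb E|S|$.
- The second totals at most $\delta^2\mathbb E|S|$, because $\mathbb E\sum_nA_n/w_n=\mathbb E|S|$.
- The third totals at most $\delta^2\mathbb E|S|$, because the decrements $w_n/R$ of one terminal sum to at most one.

So $\mathbb EV\le6\delta^2\mathbb E|S|$ after the last round. At that point $w_n\le\delta+Q_n$ for every pending terminal. By Cauchy–Schwarz,

$$\mathbb E\sum_nA_n\le\mathbb E\sum_n\frac{A_n}{w_n}(\delta+Q_n)\le(1+\sqrt6)\,\delta\,\mathbb E|S| .$$

The number of live rounds is binomial with mean $(1-\delta)T'$ and is independent of $S$. By Chebyshev's inequality, it exceeds $T'$ with probability at most $1/(\delta^2T')\le\delta$. Let $e_n$ be the probability that $n$ misses a frame, given $n\in S$. We have shown that

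$$\sum_nr_ne_n\le5\delta\sum_nr_n. \tag{8}$$

**Step 2: the admission rates.** By (3),

$$\max\{\epsilon X,T\}\le\frac1{r_n}\le\frac1{(1-\epsilon)^2s_n}+\epsilon X+T .$$

Since $s_n\ge\epsilon/X$, the rates are within a factor $4/\epsilon^2$ of each other. Then (8) gives $N^{-1}\sum_ne_n\le20\epsilon^4$.

Since $s_n\ge(1-\epsilon)r^\circ_n$, the listed properties of $\phi$ give

$$F(r)\le(1-\epsilon)^{-3}F(r^\circ)+\epsilon X+T .$$

**Step 3: the AoI.** Let $\hat h_n$ be the AoI if all admitted packets were delivered at once. Its mean is $\phi_n(r_n)$. Call slot $t$ *bad* for $n$ if the last packet admitted by time $t-2T$ led to a miss. If $t$ is not bad, then $h_n(t)\le\hat h_n(t-2T)+2T$.

The time from an admission to the next one depends only on arrivals in later frames, because $x_n\ge T$. It is therefore independent of whether that admission leads to a miss. So the long-run fraction of bad slots is $e_n$.

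In a bad slot, we bound $h_n(t)$ by the AoI due to background slots alone. Each frame contains a background success with probability at least $1-e^{-\epsilon T/(20X)}$, independently. The packet then sent has a geometric age of mean at most $X$. This AoI therefore has $L^2$ norm $O(T+X/\epsilon)$.

By Cauchy–Schwarz, the mean AoI of terminal $n$ is at most

$$\phi_n(r_n)+2T+O(T+X/\epsilon)\sqrt{e_n}.$$

Average over $n$ and apply Step 2. ∎

To prove Theorem 2, take $K=2K_\epsilon(G)$, which is at least one, and $\beta=\delta^{-3}$. Let $T$ be the least multiple of $1/\epsilon$ with $T'\ge4Ke^\beta/\delta$. Lemma 1 applies to $r^*$ with $\theta=2/\delta$. It gives (6), because $\delta^3(1/2+\log(2/\delta))\le\delta^2$. Proposition 1 and $F(r^\circ)=W\le X$ complete the proof. ∎

## Appendix D: Proof of Theorem 3

**Access time.** An independent set of $G_1$ induces a subgraph of $G_3$ with degree at most $48$. Hence $X(G_3)\le49X(G_1)\le49X$.

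The function $W(G_\rho)$ is nondecreasing in $\rho$, so

$$\int_1^2\big[W(G_{\rho+\epsilon^2})-W(G_\rho)\big]\,d\rho\le\epsilon^2W(G_3)\le49\epsilon^2X(G_1).$$

Outside a set of radii of measure $\epsilon$, the integrand is at most $49\epsilon X(G_1)$. Fix such a $\rho$.

Divide the plane into square cells of diameter $\epsilon^2/2$. Join two cells if some pair of their terminals conflicts in $G_\rho$. The resulting multi-cell network $G'$ satisfies $G_\rho\subseteq G'\subseteq G_{\rho+\epsilon^2}$, and its cell graph has degree $O(\epsilon^{-4})$.

The fugacities in the proof of Corollary 1(i) are supported on nonadjacent cells, where $G'$ and $G_\rho$ agree. So every vector in $(1-\epsilon)\Lambda(G')$ is $O(\epsilon^{-5})$-accessible in $G_\rho$.

Choose the thresholds from the minimizer of $F$ for $G'$, with $49X$ in place of $X$. Appendix C then gives the AoI bound, with $T$ depending only on $\epsilon$.

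Each closed neighborhood in $G_\rho$ is covered by six cliques, so it has at most $6X$ terminals. ALOHA with attempt probability $1/(6X)$ therefore serves as the background scheme.

**Length of contention.** It remains to obtain (2). Condition on the past of a round. Let $\pi$ be the hard-core law, let $\mu_t$ be the law of the dynamics at time $t$, and let $P_n$ be the update at contender $n$. Convexity and the chain rule for relative entropy give

$$\frac d{dt}\mathrm{KL}(\mu_t\|\pi)\le-\sum_n\mathrm{KL}(\mu_t\|\mu_tP_n).$$

Also $\mathrm{KL}(\mu_0\|\pi)\le|S|\log(1+e^\eta)$. By Pinsker's inequality and Cauchy–Schwarz, for $t$ uniform on $[0,L]$,

$$\mathbb E_t\sum_n\|\mu_t-\mu_tP_n\|_{\rm TV}\le|S|\sqrt{\log(1+e^\eta)/L}. \tag{9}$$

For the analysis only, partition the contenders into blocks by a square grid of side $b$. Some shift of the grid leaves at most $8|S|/b$ contenders within distance $2$ of a grid line.

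Call a block *large* if it has more than $k$ contenders. Since $r\in\Lambda(G_\rho)$, the expected number of other members of $S$ within distance $2b$ of a given member is at most $T(4b+1)^2$. By Markov's inequality, large blocks contain at most $T(4b+1)^2\,\mathbb E|S|/k$ contenders in expectation.

Let $B$ be any other block. One sweep of updates over $B$ empties it with probability at least $(1+e^\eta)^{-k}$. So $q$ sweeps are within total variation $(1-(1+e^\eta)^{-k})^q$ of resampling $B$ from $\pi$ given the outside. They move $\mu_t$ by at most $q\sum_{n\in B}\|\mu_t-\mu_tP_n\|_{\rm TV}$.

After exact resampling, the expected weight in $B$ is at least the maximum weight of an independent set among its contenders away from the grid lines, minus $|B|(\log2)/\eta$. The weight in $B$ never exceeds $k$. Summing over blocks and using (9), the left side of (2) is at most $\mathbb E|S|$ times

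$$\frac{\log2}\eta+\frac8b+\frac{T(4b+1)^2}k+k\big(1-(1+e^\eta)^{-k}\big)^q+kq\sqrt{\frac{\log(1+e^\eta)}L}.$$

The first term is below $\delta^2/(2T)$. Choosing $b$, $k$, $q$ and $L$ large, in that order, makes the total at most $\delta^2/T$. All four choices depend only on $\epsilon$. ∎

## Appendix E: Proof of Theorem 4

By Theorem 1, (c) implies (a).

**(a) implies (b).** Take a policy with $\Delta=W+o(N)$. By (1), its delivery rates satisfy $F(r)=W+o(N)$ and $\sum_n(\bar h_n-\phi_n(r_n))=o(N^2)$. Choose $\ell=o(N)$ with $\ell/N\to0$ slowly enough. Then (1) gives $\sum_nr_n^{>\ell}=o(1)$.

Let $I$ have the limiting law of the set of terminals that deliver a packet of age at most $\ell$ in a uniformly chosen slot. Two such packets arrived less than $\ell$ slots apart, and each packet is delivered at most once. Hence

$$\Pr\{n,m\in I\}\le2\ell\lambda_n\lambda_m=o(1/N).$$

With probability $\zeta$, replace $I$ by a random set of size at most one with all marginals $1/(DN)$. The new marginals are

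$$r'_n=(1-\zeta)(r_n-r_n^{>\ell})+\frac{\zeta}{DN}\le\lambda_n .$$

Since $|\phi'(r)|\le1/(2r^2)$,

$$F(r')\le\frac{F(r)}{1-\zeta}+\frac{D^2N}{\zeta^2}\sum_nr_n^{>\ell}.$$

Letting $\zeta\to0$ slowly proves (b).

**(b) implies (c).** Fix $\epsilon$. Apply Proposition 1 with $r^\circ$ from (b), with $DN$ in place of $X$, and with $T$ the least multiple of $1/\epsilon$ above $\epsilon N$. It suffices to verify (6) for large $N$, since we can then let $\epsilon\to0$ slowly. Constants below depend on $\epsilon$ and $D$.

Mix the law in (b) with singletons and thin it independently. This gives a law $\mu$ on independent sets with marginals $r_n^*=\Theta(1/N)$. For some $\kappa\to0$, it satisfies $r_n^*\le\kappa$ and $\Pr\{m\in I\mid n\in I\}\le\kappa$ for all $m\ne n$.

The martingale $M$ of Appendix C is now $O(1)$. Call two terminals *linked* if they have won a round together. Since $w_n\ge\delta/2$, each terminal wins $O(1)$ rounds, and so is linked to $O(1)$ others.

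For a fixed set $U$ with $|U|\le2D$, the product $M_U=\prod_{n\in U}M_n$ is a martingale until two members of $U$ win together. Hence

$$\mathbb EM_U=1+O\big(\Pr\{U\text{ contains a linked pair}\}\big). \tag{10}$$

Let $I\sim\mu$ be independent of the protocol. Averaging over $I$ only, define

$$\Theta=\mathbb E_IM_I,\qquad\Theta_n=\mathbb E_I[M_{I\setminus n}\mid n\in I].$$

A draw from $\mu$ contains a linked pair with probability $O(\kappa)$. Two independent draws intersect, or have a link between them, with probability $O(\kappa)$. The latter also holds for two draws conditioned to contain $n$, once $n$ is deleted.

Expanding the squares and applying (10) gives

$$\mathbb E(\Theta-1)^2=O(\kappa),\qquad\sum_nr_n^*\,\mathbb E(\Theta_n-1)^2=O(\kappa).$$

Give each independent set $I$ the mass $\mu(I)M_I/\max\{\Theta,1\}$, and put any remaining mass on the empty set. The resulting law has marginals $y_n\Theta_n/\max\{\Theta,1\}$. They lie in $\Lambda(G)$ and are within $O(\sqrt\kappa)$ of $y$ in mean $\ell_1$ distance. Thus $\mathbb E\operatorname{sf}(y)=O(\sqrt\kappa)$. Since $|r^*|$ is bounded below, (6) holds for large $N$. ∎
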